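# A Short Proof of Convergence of the Penalty Method for a Two-Level Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a monotone and $F$ a strictly monotone continuous mapping on a closed convex set $X\subset R^n$, and let some value of $G$ be interior to the dual of the recession cone of $X$. Kalashnikov and Kalashnikova proved that the variational inequality for $G+\varepsilon F$ is uniquely solvable for small $\varepsilon>0$, and that its solution tends to that of the two-level problem. We give a short self-contained proof, which uses no fixed point, minimax or separation theorem. Existence comes from minimizing a sum of squares, and convergence from a single system of linear inequalities.

**Keywords:** Two-level variational inequality, monotone mapping, penalty method, least squares

## 1. Introduction

A two-level variational inequality selects one of the solutions of a variational inequality by means of a second one. V.V. Kalashnikov and N.I. Kalashnikova [1] showed that, under the assumptions listed in the abstract, a penalty method finds this point. Their proof takes existence from a theorem of B.C. Eaves [2], which rests on Brouwer's theorem. It also establishes solvability of the upper level separately, and argues twice with unbounded sequences. Regularizations of this type go back to F.E. Browder [3]. A recent treatment [4] assumes strong monotonicity at the upper level and again quotes an existence theorem.

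It is known that monotone problems do not need Brouwer's theorem. Their solvability reduces to that of the finite linear systems studied by G.J. Minty [5]. A. Granas and M. Lassonde [6] (see also [7]) solve these systems by proving an intersection theorem for convex sets, by induction, and then verifying its covering hypothesis. Another elementary existence proof, for compact sets, is due to J.-P. Crouzeix [8].

We keep the reduction to finite systems, but solve them by least squares. For a monotone mapping this takes one differentiation, with no induction or covering argument. Section 2 gives this proof, and shows that a few more lines recover the existence theorem of [1] for pseudo-monotone mappings. In Section 3, boundedness of the penalty trajectory, its convergence, and solvability of the upper level are all read off one family of linear inequalities. Section 4 contains an example. Beyond basic convexity, we use only compactness in $R^n$ and one-variable calculus.

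## 2. Existence Theorem

Throughout, $X\subset R^n$ is non-empty, closed and convex, and $G:X\to R^n$ is continuous. A mapping $\Phi$ is *monotone* if $(x-y)^{\mathrm T}[\Phi(x)-\Phi(y)]\ge0$ for all $x,y$ in its domain, and *strictly monotone* if this inequality is strict whenever $x\ne y$. It is *pseudo-monotone* if
$$(x-y)^{\mathrm T}\Phi(y)\ge0\quad\text{implies}\quad(x-y)^{\mathrm T}\Phi(x)\ge0. \tag{1}$$
Monotone mappings are pseudo-monotone.

Let $0^+X=\{s: X+s\subset X\}$ be the recession cone of $X$, and let
$$K=\operatorname{int}\,\{p\in R^n: s^{\mathrm T}p\ge0\quad\forall s\in0^+X\}$$
be the interior of its dual, an open convex set. As in [1], we assume that
$$G(x^0)\in K\quad\text{for some } x^0\in X. \tag{2}$$
The lower-level solution set is
$$Z=\{z\in X:(x-z)^{\mathrm T}G(z)\ge0\quad\forall x\in X\}. \tag{3}$$

We need Minty's classical linearization [9], [10]. If $C$ is convex, $\Phi$ is continuous and pseudo-monotone on $C$, and $z\in C$, then
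$$(x-z)^{\mathrm T}\Phi(z)\ge0\quad\forall x\in C\qquad\Longleftrightarrow\qquad(z-y)^{\mathrm T}\Phi(y)\le0\quad\forall y\in C. \tag{4}$$
Indeed, the forward implication is (1). For the converse, put $y=z+t(x-z)$ with $0<t\le1$, divide by $-t$, and let $t\to0$.

PROPOSITION 1 *Let $G$ be pseudo-monotone and satisfy (2). Then*

*(a) the set $D(p)=\{x\in X:(x-x^0)^{\mathrm T}p\le0\}$ is compact for every $p\in K$;*

*(b) the set $Z$ is non-empty, compact and convex.*

**Proof:** (a) The set $D(p)$ is closed. If it is unbounded, choose $x^k\in D(p)$ with $t_k=\|x^k-x^0\|\to\infty$ and $(x^k-x^0)/t_k\to s$. Then $\|s\|=1$ and $s^{\mathrm T}p\le0$. For each $x\in X$, the points $x+(x^k-x)/t_k$ lie in $X$ once $t_k\ge1$, and tend to $x+s$. Hence $s\in0^+X$. But $p-\delta s\in K$ for small $\delta>0$, which gives $s^{\mathrm T}p\ge\delta$, a contradiction.

(b) By (4), $Z$ is the intersection of the closed convex sets
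$$\{x\in X:(x-y)^{\mathrm T}G(y)\le0\},\qquad y\in X.$$
The set with $y=x^0$ is compact by (a). It therefore suffices to show that any finitely many of these sets meet. Given $y^1,\dots,y^m\in X$, let $P\subset X$ be their convex hull, and put $\ell_i(x)=(x-y^i)^{\mathrm T}G(y^i)$. We claim that some $x\in P$ satisfies $\ell_i(x)\le0$ for all $i$.

Write $t_+=\max\{t,0\}$. Let $x$ minimize $\sum_i(\ell_i(\cdot)_+)^2$ over $P$, and set $\lambda_i=\ell_i(x)_+$. We must show that all $\lambda_i$ vanish. The function $(t_+)^2$ has derivative $2t_+$, so the derivative of the sum at $x$ in the direction $u-x$ equals $2\sum_i\lambda_i[\ell_i(u)-\ell_i(x)]$. It is non-negative for every $u\in P$. As $\lambda_i\ell_i(x)=\lambda_i^2$, this reads
$$\sum_i\lambda_i^2\le\sum_i\lambda_i\ell_i(u)\qquad\forall u\in P. \tag{5}$$

Suppose that $G$ is monotone. If some $\lambda_i$ were positive, the point $u=\sum_i\lambda_iy^i/\sum_i\lambda_i\in P$ would give
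$$0<\sum_i\lambda_i^2\le\sum_i\lambda_i(u-y^i)^{\mathrm T}G(y^i)\le\sum_i\lambda_i(u-y^i)^{\mathrm T}G(u)=0.$$
This proves the claim in the monotone case, the only one used in Section 3.

If $G$ is merely pseudo-monotone, use induction on $m$. Since $x$ is a convex combination of the $y^i$, we have $(y^j-x)^{\mathrm T}G(x)\ge0$ for some $j$, and then $\lambda_j=0$ by (1). This settles the case $m=1$. For $m>1$, the induction hypothesis supplies $u\in P$ with $\ell_i(u)\le0$ for all $i\ne j$, and (5) forces all $\lambda_i$ to vanish. ■

**Remark.** Part (a) is the recession argument of [1], with the property of recession cones quoted there proved in place. The induction in the last paragraph is adapted from [6]. Sums of squared positive parts were used by G.W. Brown and J. von Neumann [11] for matrix games, and by M.J. Smith [12] for variational inequalities. Smith evaluates the mapping at the variable point $x$. Evaluating it at the fixed points $y^i$ makes each $\ell_i$ affine, so that $G$ is never differentiated. The finite claim itself is known [5], [6], and we claim no priority for the least-squares device.

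Now let $F:X\to R^n$ be continuous and strictly monotone. The two-level problem asks for a point $z^*\in Z$ with
$$(z-z^*)^{\mathrm T}F(z^*)\ge0\qquad\forall z\in Z. \tag{6}$$
A variational inequality with a strictly monotone mapping $\Phi$ has at most one solution: for solutions $x$ and $x'$, adding their inequalities gives $(x-x')^{\mathrm T}[\Phi(x)-\Phi(x')]\le0$, so $x=x'$. In particular, (6) has at most one solution. Its existence will come out of the next proof.

## 3. Penalty Function Method

For $\varepsilon>0$, the penalized problem asks for a point $x_\varepsilon\in X$ with
$$(x-x_\varepsilon)^{\mathrm T}[G(x_\varepsilon)+\varepsilon F(x_\varepsilon)]\ge0\qquad\forall x\in X. \tag{7}$$
Put $p_t=G(x^0)+tF(x^0)$. Since $K$ is open and contains $p_0$, we can fix $\bar\varepsilon>0$ with $p_{\bar\varepsilon}\in K$. The following is the main theorem of [1] (Proposition 2 there).

PROPOSITION 2 *Let $G$ be continuous and monotone and satisfy (2), and let $F$ be continuous and strictly monotone. Then (7) has a unique solution $x_\varepsilon$ for every $\varepsilon\in(0,\bar\varepsilon]$, problem (6) has a unique solution $z^*$, and $x_\varepsilon\to z^*$ as $\varepsilon\to0$.*

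**Proof:** Let $0<\varepsilon\le\bar\varepsilon$. The mapping $G+\varepsilon F$ is strictly monotone, and its value $p_\varepsilon$ at $x^0$ lies in the convex set $K$. Proposition 1, applied to this mapping, shows that (7) has a solution $x_\varepsilon$, necessarily unique. By (4),
$$(x_\varepsilon-y)^{\mathrm T}[G(y)+\varepsilon F(y)]\le0\qquad\forall y\in X. \tag{8}$$

Take $y=x^0$ in (8). The affine function $t\mapsto(x_\varepsilon-x^0)^{\mathrm T}p_t$ is non-positive at $t=\varepsilon$, hence also at one of the ends of $[0,\bar\varepsilon]$. Thus all the $x_\varepsilon$ lie in the compact set $D(p_0)\cup D(p_{\bar\varepsilon})$.

Take $y\in Z$ in (8). Then $(x_\varepsilon-y)^{\mathrm T}G(y)\ge0$ by (3), so
$$(x_\varepsilon-y)^{\mathrm T}F(y)\le0\qquad\forall y\in Z. \tag{9}$$

Finally, let $\bar x\in X$ be any limit point of $x_\varepsilon$ as $\varepsilon\to0$; one exists by compactness. Passing to the limit in (8) and (9) gives
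$$(\bar x-y)^{\mathrm T}G(y)\le0\quad\forall y\in X,\qquad\qquad(\bar x-y)^{\mathrm T}F(y)\le0\quad\forall y\in Z.$$
By (4) with $C=X$, the first system says that $\bar x\in Z$. By (4) with the convex set $C=Z$, the second says that $\bar x$ solves (6). So (6) has a unique solution $z^*$, and it is the only limit point of the bounded family $x_\varepsilon$. Therefore $x_\varepsilon\to z^*$. ■

**Remark.** Passing to the limit in the linearized inequalities is the classical pattern of [3]. The second argument with unbounded sequences in [1] is replaced here by the observation that (8) is affine in the parameter.

## 4. An Example

The restriction to small $\varepsilon$ cannot be removed. Let
$$X=[1,\infty),\qquad G(x)=\max\{0,\,1-2/x\},\qquad F(x)=-1-1/x.$$
Here $G$ is monotone, and $F$ is strictly but not strongly monotone. We have $K=(0,\infty)$, so (2) holds for every $x^0>2$. Moreover, $Z=[1,2]$ and $z^*=2$.

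The function $G+\varepsilon F$ is negative on $[1,2]$ and equals $1-\varepsilon-(2+\varepsilon)/x$ for $x\ge2$. Hence (7) has no solution for $\varepsilon\ge1$, while
$$x_\varepsilon=\frac{2+\varepsilon}{1-\varepsilon}\qquad\text{for }0<\varepsilon<1,$$
which tends to $z^*$ as $\varepsilon\to0$. The requirement $p_{\bar\varepsilon}\in K$ reads $\bar\varepsilon<(x^0-2)/(x^0+1)$. As $x^0$ grows, Proposition 2 thus covers every $\varepsilon>0$ for which this problem is solvable.
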